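# Oracle posterior contraction rates for empirical Bayesian drift estimation of a diffusion in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the periodic drift of a continuously observed diffusion with a Gaussian series prior that is tuned by marginal maximum likelihood. When the whole sequence of prior variances is estimated under a monotonicity constraint, the posterior contracts at the rate of the best bias–variance trade-off for the individual drift, up to a constant. Estimating only the smoothness, the scaling and the truncation level does not achieve this. For those classical hyper-parameters we prove optimal Sobolev rates without the earlier requirement that the prior be smoother than one half. The results hold in every dimension, for drifts that need not be bounded or of gradient form.

#### Summary

The data are a path \((X_t:t\in[0,T])\) of \(dX_t=\theta_0(X_t)dt+dW_t\) in \(\mathbb R^d\), where \(\theta_0=\sum_k\theta_{0,k}\phi_k\) is periodic. The prior is the law of \(\sum_k\sqrt{\lambda_k}Z_k\phi_k\). If the marginal likelihood is maximised over the sequences for which \(k^{1+\gamma}\lambda_k\) is non-increasing, for a fixed \(\gamma>0\), then the squared contraction rate is
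\[
\min_{j\ge1}\Big\{\frac jT+\sum_{k>j}\theta_{0,k}^2\Big\}.
\]
One procedure thus attains \(T^{-\beta/(d+2\beta)}\) for every Sobolev smoothness \(\beta>0\), the rate \(\sqrt{(\log T)^d/T}\) for analytic drifts, and the parametric rate for trigonometric polynomials. For \(\lambda_k=s^2k^{-1-2\alpha/d}\), maximising over \(\alpha\in(0,\infty)\) alone is rate-optimal for all \(\beta>0\). Maximising over \(s\) alone is rate-optimal for \(\beta\le\alpha+d/2\), for any \(\alpha>0\). The series may be infinite, or truncated at a fixed or an estimated level. For \(d\ge2\) we exclude priors with more than \(T^{1+1/(8d)}\) variances above \(1/T\).

## 1 Introduction

The log-likelihood of a continuously observed diffusion is quadratic in the drift. A Gaussian prior therefore gives a Gaussian posterior and an explicit marginal likelihood, and it is natural to tune the prior by maximising the latter. We study what this achieves in the model
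\[
dX_t=\theta_0(X_t)\,dt+dW_t,\qquad t\in[0,T].\tag{1}
\]
Here \(W\) is a \(d\)-dimensional Brownian motion and the starting point is arbitrary. The drift \(\theta_0\) is a vector field on the torus \(\mathbb T^d\) with \(\|\theta_0\|_q\le B\), for some finite \(q\ge 2\) with \(q>d\). For \(d=1\), square integrability is enough. The procedures use neither \(q\) nor \(B\).

For \(d=1\), Gaussian priors were proposed by Papaspiliopoulos et al. (2012) and shown to be consistent by Pokern, Stuart and van Zanten (2013). Optimal rates for fixed and hierarchical priors are due to van Waaij and van Zanten (2016). The result closest to ours is Theorem 1 of van Waaij (2019). It concerns \(d=1\), the prior \(s\sum_{k\le T}k^{-\alpha-1/2}Z_k\phi_k\), and the marginal maximum likelihood estimator (MMLE) in the range
\[
1/2+\delta\le\alpha\le\sqrt{\log T},\qquad T^{-1/(4+4\alpha)}\le s\le T^\alpha .
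\]
It gives the rate \(T^{-\beta/(1+2\beta)}\) for \(\beta\le\alpha+1/2\) if \(s\) is estimated, for \(\beta\ge1/2+\delta\) if \(\alpha\) is estimated, and for all \(\beta>0\) if both are. That paper asks whether the threshold \(1/2\) can be removed, and whether the number of basis functions can be estimated too.

For \(d\ge2\), Nickl and Ray (2020) obtain the rate \(T^{-\beta/(d+2\beta)}\log T\) for drifts in \(C^\beta\cap H^\beta\) with \(\beta>d-1\). Their prior is tuned to \(\beta\), and they remark that a hyperprior on the truncation level would adapt. Giordano and Ray (2022) treat gradient drifts. Adaptive frequentist estimators are studied by Dalalyan (2005), and by Comte, Genon-Catalot and Rozenholc (2007), who prove oracle inequalities for penalised least squares.

In other models, the MMLE of a scaling or smoothness parameter was analysed by Szabó, van der Vaart and van Zanten (2013) and by Knapik et al. (2016). General theory based on tests was developed by Donnet et al. (2018) and Rousseau and Szabó (2017). Giordano and Szabó (2026) extend it to the truncation level in nonlinear inverse problems. The MMLE of a monotone variance sequence appears in Ma, Foster and Stine (2015) for regression with orthonormal design, and is related to the monotone shrinkage of Beran and Dümbgen (1998). There the marginal likelihood factorises over the coordinates, which it does not do in (1).

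We improve van Waaij's theorem in three ways. First, we allow an infinite-dimensional hyper-parameter and replace rates over Sobolev classes by an oracle inequality for each drift. Second, we answer both of the questions above in the affirmative. Third, we cover every dimension and every positive smoothness, without logarithmic losses.

We construct no tests. Instead we compare the marginal likelihood of a prior with that of a few modifications of it. The main step, Theorem 10, shows that superfluous large variances are penalised in proportion to their number.

## 2 The estimated prior variances and the empirical posterior

Let \((\phi_k)_{k\ge1}\) be the real trigonometric basis of \(L^2(\mathbb T^d;\mathbb R^d)\), ordered by increasing frequency. If \(\theta_0\) has mean zero, as in van Waaij (2019), the constant fields may be left out. We use only that the \(\phi_k\) are orthonormal, that \(|\phi_k|^2\le2\), and that \(\theta_0=\sum_k\theta_{0,k}\phi_k\). We write \(\|\cdot\|\) for the \(L^2\)-norm and for operator norms.

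The law \(P^\theta\) of \(X^T=(X_t)_{t\le T}\) has density
\[
p^\theta(X^T)=\exp\Big\{\int_0^T\theta(X_t)\cdot dX_t-\frac12\int_0^T|\theta(X_t)|^2dt\Big\}
\]
with respect to Wiener measure. For a summable sequence \(\lambda\) of non-negative numbers, let \(\Pi_\lambda\) be the law of
\[
\sum_k\sqrt{\lambda_k}\,Z_k\phi_k,\qquad Z_k\overset{\text{i.i.d.}}\sim N(0,1).\tag{2}
\]
Put \(\mathrm{ML}(\lambda)=\int p^\theta(X^T)\,d\Pi_\lambda(\theta)\). The posterior \(\Pi_\lambda(\cdot\mid X^T)\) is Gaussian, with mean \(\hat\theta_\lambda\) and covariance \(\Sigma_\lambda\). Following van Waaij (2019), we call \(\hat\lambda\in\Lambda\) an MMLE over \(\Lambda\) if
\[
\mathrm{ML}(\hat\lambda)\ge\tfrac12\sup_{\lambda\in\Lambda}\mathrm{ML}(\lambda).\tag{3}
\]

The *effective dimension* of the prior is \(J(\lambda)=\#\{k:T\lambda_k\ge1\}\). Set
\[
\eta=\frac1{8d},\qquad n=\infty\ \text{ if }d=1,\qquad n=\lceil T^{1+\eta}\rceil\ \text{ if }d\ge2,
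\]
and for \(\gamma\ge0\) let
\[
\mathcal C_\gamma=\Big\{\lambda\ge0:\ \sum_k\lambda_k<\infty,\quad k^{1+\gamma}\lambda_k\text{ is non-increasing},\quad J(\lambda)\le n\Big\}.
\]
The last condition is void for \(d=1\). For \(d\ge2\) it removes only priors whose total posterior variance diverges, because \(\operatorname{tr}\Sigma_\lambda\ge J(\lambda)/(3T)\) by (7) below. Finally, define
\[
R_T=\min_{j\ge1}\Big\{j+T\sum_{k>j}\theta_{0,k}^2\Big\}.
\]

**Theorem 1.** *Let \(\gamma>0\) and \(\Lambda=\mathcal C_\gamma\). There is a constant \(C=C(d,q,B,\gamma)\) such that the following holds for all \(T\ge1\) and \(r\ge R_T\). On an event of \(P^{\theta_0}\)-probability at least \(1-C(r\wedge T)^{-\eta}\), an MMLE exists and every MMLE satisfies*
\[
\|\hat\theta_{\hat\lambda}-\theta_0\|^2\le\frac{Cr}T,\qquad
\Pi_{\hat\lambda}\Big(\|\theta-\theta_0\|^2>\frac{Cr}T\,\Big|\,X^T\Big)\le e^{-r}.\tag{4}
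\]

In particular, the posterior contracts at the following rates.

- If \(\sum_kk^{2\beta/d}\theta_{0,k}^2\le B^2\) for some \(\beta>0\), the rate is \(T^{-\beta/(d+2\beta)}\).
- If \(\sum_ke^{ak^{1/d}}\theta_{0,k}^2\le B^2\) for some \(a>0\), the rate is \(\sqrt{(\log T)^d/T}\).
- If \(\theta_0\) is a trigonometric polynomial, the rate is \(M_T/\sqrt T\) for any \(M_T\to\infty\).

The last two rates cannot be attained in the range of van Waaij (2019). Every prior in that range has \(J(\lambda)\ge\lfloor T^{1/(2+2\alpha)}\rfloor\), so its total posterior variance is at least a multiple of \(e^{\sqrt{\log T}/2}/T\).

The next result applies to an arbitrary subfamily, continuous or discrete. Let
\[
\Phi(\lambda)=\sum_k\Big[\log(1+T\lambda_k)+\frac{T\theta_{0,k}^2}{1+T\lambda_k}\Big].
\]

**Theorem 2.** *There is a constant \(C=C(d,q,B)\) such that the following holds for all \(T\ge1\), all non-empty \(\Lambda\subseteq\mathcal C_0\) and all \(r\ge1+\inf_\Lambda\Phi\). On an event of probability at least \(1-C(r\wedge T)^{-\eta}\), an MMLE exists and every MMLE satisfies*
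\[
J(\hat\lambda)+T\|\hat\theta_{\hat\lambda}-\theta_0\|^2\le Cr .
\]
*If \(\Lambda\subseteq\mathcal C_\gamma\) with \(\gamma>0\), then (4) holds on this event, with a constant that also depends on \(\gamma\).*

Consider now the classical priors
\[
\lambda_k=s^2k^{-1-2\alpha/d}\,\mathbb 1\{k\le N\}.\tag{5}
\]
Let \(N\) range over any subset of \(\mathbb N\cup\{\infty\}\) that has an element \(\ge\lfloor T\rfloor\). This covers infinite series, truncation at \(\lfloor T\rfloor\), and estimation of \(N\). Sequences with \(J(\lambda)>n\) are discarded.

**Corollary 3.** *Suppose that \(\sum_kk^{2\beta/d}\theta_{0,k}^2\le B^2\). The empirical posterior contracts at rate \(T^{-\beta/(d+2\beta)}\), uniformly in \(\theta_0\), in each of the following cases:*

1. *\(\alpha>0\) is fixed, \(s\) ranges over \((0,\infty)\), and \(0<\beta\le\alpha+d/2\);*
2. *\(s>0\) is fixed, \(\alpha\) ranges over \((0,\infty)\), and \(\beta>0\);*
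3. *\((\alpha,s)\) ranges over \([\alpha_0,\infty)\times(0,\infty)\) for any fixed \(\alpha_0>0\), and \(\beta>0\).*

*The posterior mean also attains this rate when \((\alpha,s)\) ranges over all of \((0,\infty)^2\).*

The proof covers the six sets in van Waaij's theorem as well. The bound on \(\|\theta_0\|_q\) follows from Sobolev embedding when \(\beta>d/2-1\), so it is no extra assumption for \(d\le2\).

The larger family in Theorem 1 cannot be replaced by (5).

**Proposition 4.** *Let \(\Lambda\) be as in case 3, and let \(\theta_0=\phi_1+b\phi_3\) with \(b^2=\log T/(20T)\). Then \(R_T\le3\). Nevertheless, with probability tending to one, every MMLE satisfies \(T\|\hat\theta_{\hat\lambda}-\theta_0\|^2\ge(\log T)/40\).*

## 3 The proof of Theorems 1 and 2

The letters \(c,C\) denote positive constants that may change from line to line. They depend only on \(d,q,B\), and on \(\gamma\) where it occurs. By enlarging \(C\) we may assume that \(T\) is large. Since \(R_T\le1+B^2T\), we then have \(R_T\le n\).

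We identify functions with their coefficient sequences. Let \(P_j\) be the projection on the first \(j\) coordinates, let \(V_j\) be its range, and let \(Q_j=I-P_j\). Define
\[
G(g,h)=\int_0^Tg(X_t)\cdot h(X_t)\,dt,\qquad
\xi(h)=\int_0^Th(X_t)\cdot dW_t,\qquad Y(h)=\xi(h)+G(\theta_0,h).
\]
We write \(G(h)=G(h,h)\), and also regard \(G,\xi,Y\) as a matrix and two vectors in the basis \((\phi_k)\). Note that \(G_{kk}\le2T\).

Let \(K=\operatorname{diag}(\lambda)\), \(A=K^{1/2}GK^{1/2}\) and \(y=K^{1/2}Y\). The operator \(A\) has finite trace. We show in Section 8 that \(\sum_{k\le j}Y_k^2=O(j)\) almost surely. By summation by parts, \(y\in\ell^2\) for all \(\lambda\in\mathcal C_0\) simultaneously. In terms of the variables \(Z\) in (2), the likelihood is \(\exp(y^\top Z-Z^\top AZ/2)\). We therefore work with the versions
\[
\begin{gathered}
2\log\mathrm{ML}(\lambda)=y^\top(I+A)^{-1}y-\log\det(I+A),\\
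\hat\theta_\lambda=K^{1/2}(I+A)^{-1}y,\qquad \Sigma_\lambda=K^{1/2}(I+A)^{-1}K^{1/2}.
\end{gathered}\tag{6}
\]
Each of these is the limit, as \(j\to\infty\), of the same quantity for \(P_j\lambda\), because \(A\) converges in trace norm and \(y\) in \(\ell^2\). Also, \(((I+A)^{-1})_{kk}\ge1/(1+A_{kk})\), so
\[
\frac{\lambda_k}{1+2T\lambda_k}\le(\Sigma_\lambda)_{kk}\le\lambda_k.\tag{7}
\]

Fix an integer \(r\) with \(R_T\le r\le n\) and put \(f=P_r\theta_0\). The minimiser in \(R_T\) is at most \(r\), so \(T\|\theta_0-f\|^2\le r\). Let
\[
\ell(\lambda)=2\log\mathrm{ML}(\lambda)-2\xi(f)-G(\theta_0),\qquad
\mathcal E(\lambda)=T\|\hat\theta_\lambda-\theta_0\|^2 .
\]
Condition (3) says that \(\ell(\lambda)-\ell(\hat\lambda)\le2\log2\) for all \(\lambda\in\Lambda\). The following theorem is proved in Sections 4–6 and 8.

**Theorem 5.** *There are a constant \(M\) and an event \(F\) of probability at least \(1-C(r\wedge T)^{-\eta}\) on which the following holds for all \(\lambda\in\mathcal C_0\), with \(J=J(\lambda)\).*

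*(i) \(\|\Sigma_\lambda\|\le C/T\).*

*(ii) \(-C(r+\Phi(\lambda))\le\ell(\lambda)\le Cr-c(J+\mathcal E(\lambda))\).*

*(iii) If \(J\ge Mr\), then \(\ell(2P_r\lambda)-\ell(\lambda)\ge cJ-Cr\).*

*(iv) If \(m=J\vee r\) and \(\mu^{(m)}_k=T^{-1}(m/k)^{1+\gamma}\mathbb 1\{k\le m\}\), then \(\ell(\lambda+\mu^{(m)})-\ell(\lambda)\ge c\,\mathcal E(\lambda)-Cm\).*

*Proof of Theorem 1.* Apply Theorem 5 with the integer \(\lceil r\rceil\wedge n\). By (ii) the marginal likelihood is bounded on \(F\), so an MMLE exists. The modifications of \(\hat\lambda\) in (iii) and (iv) both lie in \(\mathcal C_\gamma\). Hence (iii) gives \(J(\hat\lambda)\le Cr\), and then (iv) gives \(\mathcal E(\hat\lambda)\le Cr\).

For \(\lambda\in\mathcal C_\gamma\) and \(k>J\) we have \(T\lambda_k\le((J+1)/k)^{1+\gamma}\). So (i) and (7) give
\[
T\operatorname{tr}\Sigma_\lambda\le\sum_k(C\wedge T\lambda_k)\le C(J+1).\tag{8}
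\]
Take \(t=cT\) so small that \(t\|\Sigma_{\hat\lambda}\|\le1/4\). The posterior expectation of \(\exp(t\|\theta-\hat\theta_{\hat\lambda}\|^2)\) is
\[
\det(I-2t\Sigma_{\hat\lambda})^{-1/2}\le\exp(2t\operatorname{tr}\Sigma_{\hat\lambda})\le e^{Cr}.
\]
Markov's inequality gives (4). ∎

*Proof of Theorem 2.* Choosing \(j=J(\lambda)\vee1\) shows that \(R_T\le2+2\Phi(\lambda)\), and so \(R_T\le2r\). Apply Theorem 5 with the integer \(\lceil2r\rceil\wedge n\). By (ii), an MMLE exists and
\[
-Cr\le\ell(\hat\lambda)\le Cr-c\big(J(\hat\lambda)+\mathcal E(\hat\lambda)\big).
\]
This is the first claim. The second follows from (8) as before. ∎

*Proof of Corollary 3.* Constants may now also depend on \(\beta\) and the fixed hyper-parameters. Put \(j_T=T^{d/(d+2\beta)}\), \(a=1+2\alpha/d\) and \(j=(Ts^2)^{1/a}\), so that \(T\lambda_k=(j/k)^a\) for \(k\le N\).

In each case \(\Lambda\) contains, for large \(T\), a point with \(N\ge\lfloor T\rfloor\), \(j\asymp j_T\), \(a\ge2\beta/d\), and \(\alpha\) in a fixed compact subset of \((0,\infty)\). In case 2 take \(\alpha=\beta+O(1/\log T)\). In the other cases take \(\alpha\ge\beta-d/2\) and \(s\asymp T^{(\alpha-\beta)/(d+2\beta)}\). The six sets of van Waaij (2019) also contain such a point, for the values of \(\beta\) considered there. At this point \((1+T\lambda_k)^{-1}\le(k/j)^{2\beta/d}\) for all \(k\), so
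\[
\Phi(\lambda)\le j\int_0^\infty\log(1+x^{-a})\,dx+B^2Tj^{-2\beta/d}\le Cj_T .
\]
Theorem 2 with \(r=Cj_T\) gives the claim about the posterior mean, as well as cases 1 and 3.

In case 2 it remains to show that \(T\operatorname{tr}\Sigma_{\hat\lambda}\le Cj_T\). If \(\hat\alpha\ge\beta/2\), this is (8) with \(\gamma=\beta/d\). If \(\hat\alpha<\beta/2\), then
\[
Cj_T\ge J(\hat\lambda)\ge\hat N\wedge\lfloor(Ts^2)^{d/(d+\beta)}\rfloor .
\]
For large \(T\) this forces \(\hat N\le Cj_T\), and (i) gives the bound. ∎

## 4 The posterior on the favourable event

Put \(g_k=T(1\vee k/n)^{1-\eta}\) and \(S_j=\sum_{k\le j}(\xi_k^2-G_{kk})\). The next lemma is proved in Section 8.

**Lemma 6.** *On an event \(E\) of probability at least \(1-C(r\wedge T)^{-\eta}\), the following holds.*

*(E1) \(G(h)\le C\sum_kg_kh_k^2\) for all finitely supported \(h\), and \(G(h)\ge cT\|h\|^2\) if moreover \(h_k=0\) for \(k>n\).*

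*(E2) \(|S_j|\le CTj^{1-\eta}\), and hence \(\|P_j\xi\|^2\le CTj\), for all \(j\ge r\).*

*(E3) \(G(\theta_0-f)\le Cr\).*

In Sections 4–6 we work on \(E\), and all variance sequences have finite support. No constant depends on the size of the support. By the remark after (6), it is enough to prove Theorem 5 for such sequences.

Let \(V_\lambda=\operatorname{span}\{\phi_k:\lambda_k>0\}\), with inner product \(\langle g,h\rangle_\lambda=\sum_k g_kh_k/\lambda_k\). Then \(\Sigma=\Sigma_\lambda\) is the inverse of \(K^{-1}+G\) on \(V_\lambda\), extended by zero. We split the posterior mean as \(\hat\theta_\lambda=u+\bar\theta\), where \(u=\Sigma\xi\) and \(\bar\theta\) attains
\[
\mathcal B=\mathcal B(\lambda)=\min_{\theta\in V_\lambda}\{G(\theta-\theta_0)+\|\theta\|_\lambda^2\}.
\]
The two parts are characterised by
\[
\langle u,h\rangle_\lambda+G(u,h)=\xi(h),\qquad
\langle\bar\theta,h\rangle_\lambda=G(\theta_0-\bar\theta,h),\qquad h\in V_\lambda.\tag{9}
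\]

Call an integer \(m\in[r,n]\) a *cut-off* for \(\lambda\) if \(T\lambda_k\le2m/k\) for all \(k>m\). For \(\lambda\in\mathcal C_0\), the monotonicity of \(k\lambda_k\) shows that \(J\vee r\) is a cut-off, and that
\[
T\lambda_k\ge J/k\qquad\text{for }k\le J.\tag{10}
\]

**Lemma 7.** *Let \(m\) be a cut-off for \(\lambda\), which need not be monotone. Let \(L\in\mathbb N\) and \(\Delta=\operatorname{diag}(Q_{Lm}\lambda)\). Then:*

*(a) \(T\|h\|^2\le C(G(h)+\|Q_mh\|_\lambda^2)\) for \(h\in V_\lambda+V_m\).*

*(b) \(\|\Delta^{1/2}G\Delta^{1/2}\|\le CL^{-\eta}\), and \(T\|\Delta\xi\|^2+G(\Delta\xi)+\operatorname{tr}((\Delta G)^2)\le CmL^{-\eta}\).*

*(c) \(\|\Sigma\|\le C/T\), and \(T\|u\|^2+G(u)\le Cm\).*

*(d) \(T\|\bar\theta-f\|^2\le C(\mathcal B+r)\).*

*Proof.* For \(k>m\) we have \(T\le g_k\le T(k/m)^{1-\eta}\), and so \(g_k\lambda_k\le2(m/k)^\eta\). By (E1),
\[
T\|Q_mh\|^2+G(Q_mh)\le C\|Q_mh\|_\lambda^2,\qquad cT\|P_mh\|^2\le2G(h)+2G(Q_mh).
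\]
This proves (a). The same bound on \(g_k\lambda_k\) gives the first part of (b). By (E1), the sum in the second part is at most
\[
C\sum_{k>Lm}g_k\lambda_k^2(\xi_k^2+G_{kk})\le\frac CT\sum_{k>Lm}(m/k)^{1+\eta}(\xi_k^2+2T)\le CmL^{-\eta},
\]
where the last step uses (E2) on dyadic blocks.

The bound on \(\Sigma\) follows from (a). Take \(L=1\) and \(z=u-\Delta\xi\). By (9), (E2), (b) and (a),
\[
\|z\|_\lambda^2+G(z)=\xi(P_mz)-G(\Delta\xi,z)\le C\sqrt m\,\big(\|z\|_\lambda^2+G(z)\big)^{1/2}.
\]
So the left side is at most \(Cm\), and (c) follows from (a) and (b).

For (d), apply (a) to \(\bar\theta-f\), and use \(Q_mf=0\) and (E3). ∎

## 5 The marginal likelihood of the noise

For a vector \(z\), define
\[
\ell_z(\lambda)=2\log\int e^{z(h)-G(h)/2}\,d\Pi_\lambda(h)=z^\top\Sigma z-\log\det(I+KG).
\]
Thus \(\ell_Y=2\log\mathrm{ML}\), and \(\ell_\xi\) is the same expression with the signal removed.

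**Lemma 8.** *Let \(\mu\ge0\), \(\Delta=\operatorname{diag}(\mu)\), \(\zeta=z-G\Sigma_\lambda z\) and \(D=\Delta^{1/2}(G-G\Sigma_\lambda G)\Delta^{1/2}\). Then \(0\le D\le\Delta^{1/2}G\Delta^{1/2}\) and*
\[
\ell_z(\lambda+\mu)-\ell_z(\lambda)=\zeta^\top\Delta^{1/2}(I+D)^{-1}\Delta^{1/2}\zeta-\log\det(I+D).
\]
*Moreover, \(\log\det(I+D)\le\sum_k\log(1+2T\mu_k)\).*

*Proof.* The bounds on \(D\) follow from
\[
h^\top(G-G\Sigma_\lambda G)h=\min_{v\in V_\lambda}\{G(h-v)+\|v\|_\lambda^2\}.
\]
Write a draw from \(\Pi_{\lambda+\mu}\) as \(v+h\), with \(v\sim\Pi_\lambda\) and \(h\sim\Pi_\mu\) independent. Integrating over \(v\) leaves
\[
\exp\big\{\tfrac12\ell_z(\lambda)+\zeta(h)-\tfrac12h^\top(G-G\Sigma_\lambda G)h\big\}.
\]
Integrating this over \(h\) gives the identity. The last claim is Hadamard's inequality. ∎

The tail of the prior variances is not uniformly summable over \(\mathcal C_0\). Its first-order contributions to the two terms of \(\ell_\xi\) cancel, however. This is what allows \(\alpha\) to approach zero.

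**Lemma 9.** *Let \(m\) be a cut-off for \(\lambda\), and let \(\lambda_k\) be non-increasing for \(k>m\). Then for all \(L\in\mathbb N\),*
\[
\ell_\xi(\lambda)\le\ell_\xi(P_{Lm}\lambda)+CmL^{-\eta/2}.
\]

*Proof.* Put \(j=Lm\) and \(\Delta=\operatorname{diag}(Q_j\lambda)\). Let \(u'\) and \(\Sigma'\) belong to \(P_j\lambda\), which also has cut-off \(m\). Lemma 8 and the inequality \(\log(1+x)\ge x-x^2/2\) bound \(\ell_\xi(\lambda)-\ell_\xi(P_j\lambda)\) by
\[
\sum_{k>j}\lambda_k(\xi_k^2-G_{kk})-2G(\Delta\xi,u')+u'^\top G\Delta Gu'
+\operatorname{tr}(\Delta G\Sigma'G)+\tfrac12\operatorname{tr}((\Delta G)^2).
\]
By (E2) and two summations by parts, the first term is
\[
\sum_{k>j}(\lambda_k-\lambda_{k+1})(S_k-S_j)
\le CT\Big(\lambda_{j+1}j^{1-\eta}+\sum_{k>j}\lambda_kk^{-\eta}\Big)\le Cmj^{-\eta}.
\]
By Lemma 7(b,c), the second term is at most \(CmL^{-\eta/2}\), and the third and fifth are at most \(CmL^{-\eta}\). The fourth is at most \(CL^{-\eta}\operatorname{tr}(G\Sigma')\). By (7),
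\[
\operatorname{tr}(G\Sigma')=\sum_{k\le j,\ \lambda_k>0}\Big(1-\frac{\Sigma'_{kk}}{\lambda_k}\Big)
\le\sum_{k\le j}(1\wedge2T\lambda_k)\le m(1+4\log L).
\]
Adding the five bounds proves the lemma. ∎

**Theorem 10.** *There are a constant \(w\in(0,1/2)\) and an event \(F\subseteq E\) with \(P^{\theta_0}(E\setminus F)\le Cr^{-\eta}\), on which all finitely supported \(\lambda\in\mathcal C_0\) satisfy*
\[
\ell_\xi(\lambda)\le Cr-wJ(\lambda)-\sum_{k\le r}\log(1+4T\lambda_k).
\]

The idea is to add \(wT\) to the first \(J\) prior precisions. This gains about \(wJ\log(1/w)\) and costs only \(O(wJ)\). The modified variances are bounded, so polynomially many sequences approximate all of them.

*Proof.* *The constants and the event.* By Lemma 7(c) there is a constant \(C_0\) such that \(T\sum_{k\le J}(u_k^2+\Sigma_{kk})\le C_0J\) whenever \(J\ge r\). Define \(w\) by \(\frac12\log\frac1{2w}=C_0+3\). Fix \(L\) so large that the error term in Lemma 9 is at most \(wm\). Put \(\epsilon=w/(4L)\) and \(\kappa=\lceil1/(w\epsilon)\rceil\).

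Let \(\mathcal G_J\) be the set of sequences \(\nu\) supported in \(\{1,\dots,LJ\}\) that are non-increasing on \(\{1,\dots,J\}\) and on \(\{J+1,\dots,LJ\}\), and satisfy \(T\nu_k\in\{0,\epsilon,\dots,\kappa\epsilon\}\). It has at most \((LJ+1)^{2\kappa}\) elements. Define
\[
F=E\cap\{\ell_\xi(\nu)\le wJ/2\text{ for all }J\ge r\text{ and }\nu\in\mathcal G_J\}.
\]
For fixed \(h\), the variable \(e^{\xi(h)-G(h)/2}\) is a stochastic exponential. By Fubini's theorem, \(\mathbb E\,e^{\ell_\xi(\nu)/2}\le1\). Markov's inequality gives
\[
P^{\theta_0}(E\setminus F)\le\sum_{J\ge r}(LJ+1)^{2\kappa}e^{-wJ/4}\le Cr^{-\eta}.
\]

*The case \(wJ<r\).* Here \(m=J\vee r\le Cr\). Lemma 9 with \(L=1\) gives \(\ell_\xi(\lambda)\le\ell_\xi(P_m\lambda)+Cm\). The quadratic part of \(\ell_\xi(P_m\lambda)\) is at most \(C\|P_m\xi\|^2/T\le Cm\). By (E1), its log-determinant is at least
\[
\sum_{k\le m}\log(1+cT\lambda_k)\ge\sum_{k\le r}\log(1+4T\lambda_k)-Cr.
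\]
The claim follows.

*The case \(wJ\ge r\).* Let \(\sigma_k=\lambda_k/(1+wT\lambda_k)\) for \(k\le J\), and \(\sigma_k=\lambda_k\) for \(k>J\). Then
\[
\frac{d\Pi_\sigma}{d\Pi_\lambda}(h)=\prod_{k\le J}(1+wT\lambda_k)^{1/2}e^{-wTh_k^2/2}.
\]
The mean of this density under \(N(u,\Sigma)\) is \(e^{(\ell_\xi(\sigma)-\ell_\xi(\lambda))/2}\). Jensen's inequality, applied as in the EM algorithm (Dempster, Laird and Rubin, 1977), gives
\[
\ell_\xi(\lambda)\le\ell_\xi(\sigma)+C_0wJ-\sum_{k\le J}\log(1+wT\lambda_k).\tag{11}
\]
The terms with \(k\le r\) in the last sum add up to at least \(\sum_{k\le r}\log(1+4T\lambda_k)-r\log(4/w)\). Since \(wJ\ge r\ge1\), (10) shows that the remaining terms add up to at least
\[
\sum_{wJ<k\le J}\log\Big(1+\frac{wJ}k\Big)\ge\frac{wJ}2\sum_{wJ<k\le J}\frac1k\ge\frac{wJ}2\log\frac1{2w}=(C_0+3)wJ .
\]
It therefore suffices to show that \(\ell_\xi(\sigma)\le2wJ\).

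The sequence \(\sigma\) has cut-off \(J\), so Lemma 9 gives \(\ell_\xi(\sigma)\le\ell_\xi(P_{LJ}\sigma)+wJ\). We have \(T\sigma_k\le1/w\) for all \(k\). Rounding \(P_{LJ}\sigma\) up to multiples of \(\epsilon/T\) thus gives some \(\nu\in\mathcal G_J\). By Lemma 8, on \(F\),
\[
\ell_\xi(P_{LJ}\sigma)\le\ell_\xi(\nu)+2\epsilon LJ\le wJ .\qquad∎
\]

## 6 Upper and lower bounds for the marginal likelihood

We now put the signal back.

**Lemma 11.** *For finitely supported \(\lambda\in\mathcal C_0\),*
\[
|\ell(\lambda)-\ell_\xi(\lambda)+\mathcal B|\le C\sqrt{r(r+J+\mathcal B)}.
\]
*If \(J>r\), then also \(\|f\|_\lambda\le(1+C\sqrt{r/J})\sqrt{\mathcal B+r}\).*

*Proof.* We have \(2\log p^\theta=2\xi(\theta)+G(\theta_0)-G(\theta-\theta_0)\). For \(\theta=\bar\theta+h\) with \(h\in V_\lambda\), (9) gives
\[
G(\theta-\theta_0)+\|\theta\|_\lambda^2=\mathcal B+G(h)+\|h\|_\lambda^2 .
\]
Making this substitution in the integral \(\mathrm{ML}(\lambda)\), we obtain
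\[
\ell(\lambda)=\ell_\xi(\lambda)-\mathcal B+2\xi(\bar\theta-f).
\]

Suppose that \(J\le r\), and put \(\Delta=\operatorname{diag}(Q_r\lambda)\). By (9),
\[
\xi(\bar\theta-f)=\xi(P_r(\bar\theta-f))+G(\theta_0-\bar\theta,\Delta\xi).
\]
By (E2) and Lemma 7(b,d), both terms are at most \(C\sqrt{r(\mathcal B+r)}\) in absolute value.

Suppose that \(J>r\). Then \(f\in V_\lambda\), and (10) gives \(\|h\|_\lambda^2\le(r/J)T\|h\|^2\) for \(h\in V_r\). By Lemma 7(c,d),
\[
\|P_ru\|_\lambda^2\le Cr,\qquad\|P_r(\bar\theta-f)\|_\lambda^2\le C(r/J)(\mathcal B+r).
\]
Since \(\|\bar\theta\|_\lambda^2\le\mathcal B\), the bound on \(\|f\|_\lambda\) follows. Using both equations in (9), we find
\[
\xi(\bar\theta-f)=G(u,\theta_0-f)-\langle P_ru,f\rangle_\lambda .
\]
In absolute value this is at most \(C\sqrt{Jr}+C\sqrt{r(\mathcal B+r)}\). ∎

The error in Lemma 11 is at most \(wJ/2+\mathcal B/10+Cr\). Combine this with Theorem 10 for an upper bound, and with Lemma 8 (starting from the zero sequence) for a lower bound. On \(F\) we get
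\[
\ell(\lambda)\le Cr-\tfrac w2J-\tfrac9{10}\mathcal B-\sum_{k\le r}\log(1+4T\lambda_k),\tag{12}
\]
\[
\ell(\lambda)\ge-Cr-J-\tfrac{11}{10}\mathcal B-\sum_k\log(1+2T\lambda_k).\tag{13}
\]

*Proof of Theorem 5.* Part (i) is in Lemma 7(c).

(ii) Lemma 7(c,d) gives \(\mathcal E(\lambda)\le C(r+J+\mathcal B)\), so the upper bound follows from (12). Inserting \(\theta=P_{J\wedge r}\theta_0\) in the definition of \(\mathcal B\), and using (E1) and (E3), we get
\[
\mathcal B\le Cr+CT\sum_{k>J}\theta_{0,k}^2+\sum_{k\le J}\frac{\theta_{0,k}^2}{\lambda_k}\le C(r+\Phi(\lambda)).
\]
Since \(J\log2\le\Phi(\lambda)\), the lower bound follows from (13).

(iii) By Lemma 11 we can choose \(M>1\) such that \(\|f\|_\lambda^2\le\frac32(\mathcal B(\lambda)+r)\) whenever \(J\ge Mr\). The sequence \(\lambda'=2P_r\lambda\) has \(J(\lambda')\le r\), and
\[
\mathcal B(\lambda')\le G(\theta_0-f)+\tfrac12\|f\|_\lambda^2\le Cr+\tfrac34\mathcal B(\lambda).
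\]
Subtract (12) for \(\lambda\) from (13) for \(\lambda'\). The sums of logarithms cancel exactly, and \(\frac{11}{10}\cdot\frac34<\frac9{10}\). Hence \(\ell(\lambda')-\ell(\lambda)\ge wJ/2-Cr\).

(iv) Apply Lemma 8 with \(z=Y\) and \(\mu=\mu^{(m)}\). Then
\[
\zeta(h)=\xi(h)-G(u,h)+G(\theta_0-\bar\theta,h).\tag{14}
\]
On \(V_m\) we have \(\Delta^{-1}+G\le CT\), by (E1). Also \(\sum_{k\le m}\log(1+2(m/k)^{1+\gamma})\le Cm\). Therefore
\[
\ell(\lambda+\mu^{(m)})-\ell(\lambda)\ge c\|P_m\zeta\|^2/T-Cm.\tag{15}
\]
Let \(e=\bar\theta-f\) and \(U=G(e)+\|Q_me\|_\lambda^2\). By (9), \(\|Q_me\|_\lambda^2=G(\theta_0-\bar\theta,Q_me)\). Together with (14), this gives
\[
U=G(\theta_0-f,e)-\zeta(P_me)+\xi(P_me)-G(u,P_me).
\]
By (E1) and Lemma 7(a), \(G(P_me)\le CT\|e\|^2\le CU\). So (E2), (E3) and Lemma 7(c) yield
\[
U\le C\big(\sqrt m+\|P_m\zeta\|/\sqrt T\big)\sqrt U .
\]
Hence \(\mathcal E(\lambda)\le C(m+U)\le C(m+\|P_m\zeta\|^2/T)\). With (15), this proves (iv). ∎

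## 7 The proof of Proposition 4

Take \(r=\lceil\sqrt{\log T}\rceil\), so that \(f=\theta_0\) for large \(T\), and work on \(F\). Let \(\lambda^*\in\Lambda\) have \(s=1\) and \(\alpha=d\log T\). Then \(T\sum_{k\ge2}\lambda_k^*\to0\). Each truncation of \(\lambda^*\) has \(\mathcal B\le G(b\phi_3)+1\le0.1\log T+1\). By (13), \(\ell(\lambda^*)\ge-(1.11+o(1))\log T\).

For large \(T\), every sufficiently long truncation \(\lambda\) of an MMLE therefore has \(\ell(\lambda)\ge-1.16\log T\). By (12),
\[
J+\mathcal B\le C\log T,\qquad(1+4T\lambda_1)(1+4T\lambda_2)\le T^{1.16+o(1)}.
\]
Lemma 7(d) gives \(\bar\theta_1\ge1/2\), so \(\lambda_1\ge\bar\theta_1^2/\mathcal B\ge c/\log T\). It follows that \(T\lambda_2\le T^{0.16+o(1)}\) and \(\lambda_2/\lambda_1\le T^{-0.84+o(1)}\).

Sequences of the form (5) satisfy \(\lambda_3\le\lambda_2(\lambda_2/\lambda_1)^{1/2}\), because \(2/3<2^{-1/2}\). Thus \(T\lambda_3\le T^{-1/5}\) for large \(T\). By (9), the third coefficient of \(\hat\theta_\lambda\) is \(\lambda_3\zeta_3\), with \(\zeta\) as in (14). Moreover,
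\[
|\zeta_3|\le|\xi_3|+\sqrt{2T}\big(\sqrt{G(u)}+\sqrt{\mathcal B}\big)\le C\sqrt{T\log T}.
\]
So this coefficient is at most \(CT^{-1/5}|b|\) in absolute value. Letting the truncation level tend to infinity gives \(\|\hat\theta_{\hat\lambda}-\theta_0\|^2\ge(1-o(1))b^2\). ∎

## 8 The probability of the favourable event

We regard \(X\) as a Markov process on \(\mathbb T^d\), with filtration \((\mathcal F_t)\). We use two known inequalities.

*Khasminskii's lemma* (Khasminskii, 1959). If \(g\ge0\) and \(\sup_x\mathbb E_x\int_0^tg(X_u)du\le a\), then \(\mathbb E_x(\int_0^tg(X_u)du)^k\le k!\,a^k\) for all \(k\in\mathbb N\).

*The matrix Freedman inequality* (Tropp, 2011, Theorem 1.2). Let \(\mathcal M\) be a finite sum of symmetric \(j\times j\) martingale differences of norm at most \(b\), whose predictable quadratic variation has norm at most \(v\). Then
\[
P(\|\mathcal M\|\ge x)\le2j\exp\{-x^2/(2v+2bx/3)\}.
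\]

The next bounds are of a classical type (Aronson, 1968). We include a proof to make their uniformity in \(\theta_0\) clear.

**Lemma 12.** *For all \(x\) and \(g\ge0\), we have \(\mathbb E_xg(X_t)\le C(t\wedge1)^{-d/2}\|g\|_1\) for \(t>0\), and \(\mathbb E_xg(X_t)\ge c\|g\|_1\) for \(t\ge1\).*

*Proof.* Under Wiener measure \(P^0\), we have \(\mathbb E_x\int_0^t|\theta_0(X_u)|^2du\le Ct^{1-d/q}\|\theta_0\|_q^2\) for \(t\le1\). Khasminskii's lemma on short intervals shows that \(\int_0^1|\theta_0(X_u)|^2du\) has all exponential moments, bounded in terms of \(d,q,B\). So \(P^{\theta_0}\) is well defined, and its density \(p^{\theta_0}(X^1)\) on \([0,1]\) has bounded moments of every real order. If \(\theta_0\) is mollified, the densities converge in probability, and hence in \(L^1\). We may therefore assume that \(\theta_0\) is smooth.

Let \(\rho_t\) solve the forward equation, and let \(H_t\) be the heat semigroup. Duhamel's formula and Hölder's inequality give, for \(u<t\le1\),
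\[
\|\rho_t-H_{t-u}\rho_u\|_\infty\le C\int_u^t(t-v)^{-1/2-d/(2q)}\|\rho_v\|_\infty\,dv.\tag{16}
\]
Let \(\rho_0\) be a smooth probability density and take \(u=t/2\). The finite number \(a=\sup_{t\le t_0}t^{d/2}\|\rho_t\|_\infty\) satisfies \(a\le C+Ct_0^{1/2-d/(2q)}a\). So \(a\le 2C\) for a small constant \(t_0\le1/2\). Letting \(\rho_0\) tend to a point mass and using the Markov property gives the upper bound.

Let \(\pi_t(x,y)\) be the transition density. After decreasing \(t_0\), (16) with \(\rho_0=1\) and \(u=0\) gives \(\int\pi_{t_0}(z,y)dz\ge1/2\). By the upper bound, the set \(A_y=\{z:\pi_{t_0}(z,y)\ge1/4\}\) has measure at least \(c\). By the Cauchy–Schwarz inequality,
\[
P_x^{\theta_0}(X_{1-t_0}\in A_y)\ge\frac{P_x^0(X_{1-t_0}\in A_y)^2}{\mathbb E_x^0[1/p^{\theta_0}(X^1)]}\ge c.
\]
Hence \(\pi_1\ge c\), and so \(\pi_t\ge c\) for \(t\ge1\). ∎

The lemma and Jensen's inequality give \(\sup_x\mathbb E_x\int_0^1|\theta_0(X_t)|^2dt\le C\). Since \(j\wedge t^{-d/2}\le j^{1-1/d}t^{-1/2}\), it also gives
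\[
0\le g\le jb,\quad\|g\|_1\le b\quad\Longrightarrow\quad\sup_x\mathbb E_x\int_0^1g(X_t)\,dt\le Cbj^{1-1/d}.\tag{17}
\]
Below we centre functionals of \((X_t)_{i\le t\le i+1}\), \(i\ge1\), at their conditional expectations given \(\mathcal F_{i-1}\). The centred variables are martingale differences along even \(i\) and along odd \(i\). Martingale inequalities are applied to these two sums separately.

*Proof of (E3).* Let \(g=|\theta_0-f|^2\), so that \(\|g\|_1\le r/T\). Since \(|f|^2\le2rB^2\), (17) gives
\[
a:=\sup_x\mathbb E_x\int_0^1g(X_t)dt\le Cr^{1-1/d}.
\]
Put \(U_i=\int_i^{i+1}g(X_t)dt\). Then \(\mathbb EU_0\le a\). For \(i\ge1\), Lemma 12 and the Markov property give \(\mathbb E[U_i\mid\mathcal F_{i-1}]\le Cr/T\) and \(\mathbb EU_i^2\le2a\,\mathbb EU_i\). The centred sum over \(1\le i\le T\) thus has second moment at most \(Car\). By the Markov and Chebyshev inequalities, (E3) fails with probability at most \(Ca/r\le Cr^{-1/d}\).

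*Proof of (E2).* Let \(\Xi_t=\sum_{k\le j}\big(\int_0^t\phi_k(X_u)\cdot dW_u\big)\phi_k\). By Itô's formula, \(S_j=2\int_0^T\Xi_t(X_t)\cdot dW_t\). Put \(t'=(t-j^{-1/d})_+\). Conditioning on \(\mathcal F_{t'}\) and using Lemma 12, we get
\[
\mathbb E|\Xi_{t'}(X_t)|^2\le Cj^{1/2}\,\mathbb E\|\Xi_{t'}\|^2\le CTj^{3/2}.
\]
Moreover,
\[
\mathbb E\|\Xi_t-\Xi_{t'}\|_\infty^2\le2j\,\mathbb E\|\Xi_t-\Xi_{t'}\|^2\le4j^{2-1/d}.
\]
Hence \(\mathbb ES_j^2\le CT^2j^{2-4\eta}\), and \(P(|S_j|>Tj^{1-\eta})\le Cj^{-2\eta}\).

Consider the grid \(j_0=r\), \(j_{i+1}=j_i+\lceil j_i^{1-\eta}\rceil\). It has \(O(x^\eta)\) points in \([x,2x]\). So with probability at least \(1-Cr^{-\eta}\), we have \(|S_j|\le Tj^{1-\eta}\) at all grid points. Since \(S_j+2Tj\) is non-decreasing in \(j\), (E2) follows.

This argument applies to every \(r\in\mathbb N\), so \(\|P_j\xi\|^2=O(j)\) almost surely. As \(|Y_k-\xi_k|^2\le2TG(\theta_0)\), also \(\|P_jY\|^2=O(j)\), which was used in Section 3.

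*Proof of (E1) for \(d\ge2\).* The use of random matrix concentration to compare \(G\) with the \(L^2\)-norm goes back to Nickl and Ray (2020). We need such a comparison on spaces of dimension larger than \(T\).

Let \(j=2^ln\) with \(l\ge0\). Let \(G_i\) be the \(j\times j\) matrix with entries \(\int_i^{i+1}\phi_k(X_t)\cdot\phi_{k'}(X_t)dt\), and put \(\mathcal D(x,y)=\sum_{k\le j}\phi_k(x)\phi_k(y)^\top\). With \(|\cdot|\) the Frobenius norm,
\[
\|G_i\|^2\le\operatorname{tr}G_i^2\le2\int_i^{i+1}\!\!\int_u^{u+1}|\mathcal D(X_t,X_u)|^2\,dt\,du .
\]
We have \(|\mathcal D|^2\le4j^2\) and \(\int|\mathcal D(x,y)|^2dx\le2j\). Apply (17) and Khasminskii's lemma to the inner integral, given \(\mathcal F_u\), and Jensen's inequality to the outer one. This gives \(\mathbb E_x\exp(c\|G_i\|^2/j^{2-1/d})\le2\) for all \(x\). With \(b_j=j^{1-2\eta}\),
\[
P_x(\|G_i\|>b_j)\le2e^{-cj^{4\eta}}.\tag{18}
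\]

Let \(\tilde G_i=G_i\mathbb 1\{\|G_i\|\le b_j\}\). We always have \(\|G_i\|\le2j\). Lemma 12 and (18) therefore give, for \(i\ge1\) and large \(T\),
\[
cI\le\mathbb E[\tilde G_i\mid\mathcal F_{i-1}]\le CI,\qquad\mathbb E[\tilde G_i^2\mid\mathcal F_{i-1}]\le Cb_jI .
\]
Apply the Freedman inequality to the centred \(\tilde G_i\), \(1\le i<\lfloor T\rfloor\), with \(v=CTb_j\) and \(x=c_1T2^{l(1-3\eta/2)}\), where \(c_1\) is a small constant. Since \(n^{1-2\eta}\le CT^{1-\eta}\), the failure probability is at most \(4j\exp(-cT^\eta2^{l\eta/2})\). The sum over \(l\) of these probabilities, and of those in (18) for \(0\le i\le T\), is at most \(C/T\).

Outside this exceptional event, the first and last time intervals contribute non-negative matrices of norm at most \(b_j\). So \(G\ge cT\) on \(V_n\), and \(G\le CT2^{l(1-3\eta/2)}\) on \(V_{2^ln}\) for all \(l\). Split \(h\) into \(h^{(0)}=P_nh\) and \(h^{(l)}=(P_{2^ln}-P_{2^{l-1}n})h\). By the triangle and Cauchy–Schwarz inequalities,
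\[
G(h)\le\Big(\sum_l\sqrt{G(h^{(l)})}\Big)^2\le CT\Big(\sum_l2^{-l\eta/2}\Big)\sum_l2^{l(1-\eta)}\|h^{(l)}\|^2\le C\sum_kg_kh_k^2 .
\]

*Proof of (E1) for \(d=1\).* This is a uniform version of the local time bound of Pokern, Stuart and van Zanten (2013). Let \(O_i\) be the occupation density of \(X\) on the circle during \([i,i+1]\). Let \(\psi\) be the periodic function that equals \(z(1-z)\) on \([0,1]\). By the Itô–Tanaka formula,
\[
O_i(x)=1+\psi(X_{i+1}-x)-\psi(X_i-x)-\int_i^{i+1}\psi'(X_t-x)\,dX_t .
\]
The function \(g=|\psi'(\cdot-x)-\psi'(\cdot-y)|^2\) has \(\|g\|_1\le C|x-y|\). By Lemma 12 and Khasminskii's lemma, the \(k\)-th moment of \(\int_i^{i+1}g(X_t)dt\) is \(O(|x-y|^k)\), and that of \(\int_i^{i+1}\theta_0(X_t)^2dt\) is \(O(1)\). Apply the Burkholder–Davis–Gundy inequality to the \(dW\)-part of the integral and the Cauchy–Schwarz inequality to the drift part. This gives
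\[
\mathbb EO_i(x)^4\le C,\qquad\mathbb E|O_i(x)-O_i(y)|^4\le C|x-y|^2 .
\]
Let \(\mathcal M\) be the centred sum of the \(O_i\) over \(1\le i<\lfloor T\rfloor\). By Burkholder's inequality it satisfies the same two bounds with an extra factor \(T^2\). The Sobolev embedding \(W^{3/8,4}(\mathbb T)\subset L^\infty(\mathbb T)\) now gives \(\mathbb E\|O_i\|_\infty^4\le C\) and \(\mathbb E\|\mathcal M\|_\infty^4\le CT^2\).

By Lemma 12, \(c\le\mathbb E[O_i\mid\mathcal F_{i-1}]\le C\) almost everywhere. So with probability at least \(1-C/T^2\), the occupation density over \([0,T]\) lies between \(cT\) and \(CT\). This is (E1) with \(n=\infty\), and it completes the proof of Lemma 6. ∎

## 9 Discussion

Van Waaij (2019) found that estimating two hyper-parameters widens the proven adaptive range. Theorem 1 and Proposition 4 show that there is a further, strict gain in estimating all the prior variances: the posterior then attains the oracle rate for each drift.

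Global maximisation over \(\mathcal C_\gamma\) is not needed for this, because the proof of Theorem 1 uses only the moves \(\lambda\mapsto2P_j\lambda\) and \(\lambda\mapsto\lambda+\mu^{(j)}\). Start from \(\lambda=0\), and make such a move, with \(j\le\lceil T^{1+\eta}\rceil\), as long as one of them more than doubles the marginal likelihood. Let \(R_T\le r\le1+B^2T\). By Theorem 5(ii), on \(F\) the search stops after \(O(T)\) moves, and by (iii) and (iv) its output satisfies (4).

Three limitations remain. The constants are not sharp. For \(d\ge2\) we have not shown that the MMLE obeys \(J(\lambda)\le n\) without being constrained to. Finally, when \(\alpha\) and \(s\) both range over \((0,\infty)\), we obtain the optimal rate only for the posterior mean. The reason is that the effective dimension no longer controls the posterior variance as \(\alpha\downarrow0\).
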